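\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Wd}{\mathsf{W}_2}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}

\begin{document}

\title{Exact Asymptotics of Multi--Task Feature Learning\\ with Few Samples per Task}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Combining tasks matters most when no task can be learned alone. This paper gives a sharp analysis of that regime: each task has a fixed number $n$ of samples, and the number of tasks $T$ is proportional to the dimension $k$. We study the mean--regularized multi--task formulation with an added trace--norm penalty, for Gaussian inputs and a general convex loss. We prove that the optimal cost converges to an explicit variational formula. In the presence of a ridge term, the same formula determines the limiting generalization error. It describes a single task with $n$ samples and a learned quadratic regularizer. We then locate the exact point at which the estimator stops merely memorizing and starts to detect the shared subspace. For binary classification this point is $T=k\,[\pi/(2\chi\rho(n-1))]^2$, where $\rho$ is the task similarity and $\chi$ is the fraction of observed features, and it is the same for all differentiable convex margin losses.
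\end{abstract}

\section{Introduction}

\subsection{Motivation}
Multi--task learning raises two basic questions. Which formulations extract the structure that the tasks share, and how many tasks do they need? Alrashdi, Dhifallah and Sifaou \cite{ADS} analyzed the mean--regularized formulation of Evgeniou and Pontil \cite{EP}. They showed that it behaves like a single--task problem with additional regularization, and they observed in simulations that it moves and flattens the double descent peak. In their analysis every task has a number of samples proportional to the dimension, and $T$ is fixed or is sent to infinity last.

This paper treats the regime in which the data of each task stay bounded and only the number of tasks grows with the dimension. Here mean regularization can only return one predictor common to all tasks (Proposition~\ref{prop:mean}). The standard convex way to learn a shared subspace is to add a trace--norm penalty \cite{AEP}. The resulting program sees a $k\times T$ matrix through only $O(k)$ rank--one measurements. Its solution can have large singular values, which determine the test predictions. It can also have many tiny singular values, which are invisible at test time but change every training prediction by an amount of order one. A sharp analysis has to follow both parts at once.

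\subsection{Summary of Contributions}
Our main result (Theorems~\ref{th:sym} and~\ref{th:gen}) is a variational formula for the limit of this program. The formula is the decreasing limit of finite--dimensional min--max problems, with an explicit rate for Lipschitz losses. When a ridge term is present, its near--minimizers determine the limiting distribution of the learned predictors across tasks, and hence the generalization error.

We then solve the formula on the whole phase in which the estimator only memorizes. This gives a sharp phase transition for detecting the shared subspace (Theorems~\ref{th:crit} and~\ref{th:gcrit}). The transition has a closed form for classification and is given by two scalar equations for regression. Finally, we identify the single--task problem induced by combining the tasks (Lemma~\ref{lem:sep}), and we show that the regression error has no diverging interpolation peak, however weak the regularization is (Corollary~\ref{cor:peak}).

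\subsection{Related Work}
Error bounds for trace--norm multi--task learning with scarce data appear in \cite{PM,BKF,EM}. The closest is the work of Boursier, Konobeev and Flammarion \cite{BKF}, which allows a bounded number of samples per task. Rates for estimating the shared subspace by other methods are given in \cite{TJJ,CCK}. These results are bounds, up to constants or logarithms. To our knowledge, neither the limiting error nor a sharp detection threshold was known for the trace--norm estimator with $n$ fixed and $T\asymp k$.

The analysis in \cite{ADS} uses a block version of the convex Gaussian min--max theorem \cite{TOH}. Sharp results for matrix variables \cite{AMS,GMH} keep the number of columns fixed, and \cite{GMH} also fixes the number of blocks. Both numbers equal $T$ here, and restricting the rank would destroy convexity. Sharp predictions for the trace norm are also available for a quadratic number of measurements \cite{DGM,ETZK}, which is a different regime.

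Several of our ingredients come from other work. The picture of a semidefinite estimator as a low--rank part plus a high--rank part at a spectral edge appears in the cavity calculation of \cite{JMR} and in the work of Montanari and Sen \cite{MS}, both on synchronization and community detection. Montanari and Zhou \cite{MZ} construct non--Gaussian projections of a Gaussian cloud by message passing, and our Lemma~\ref{lem:real} is a simple construction of that kind. We also use Gaussian conditioning \cite{Bol,BM} and matrix multiplicative weights with random projections \cite{AK}. The new step is to show that, for the trace norm, the outer bound obtained from such an algorithm is attained (Lemma~\ref{lem:causal}).

\subsection{Notations}
The symbol $\norm{\cdot}$ is the Euclidean or operator norm, $\norm{\cdot}_F$ and $\norm{\cdot}_*$ are the Frobenius and trace norms, and $\norm{z}_{L^2}^2=\E\norm{z}^2$. The superscript $+$ denotes the pseudoinverse. We write $\av=\frac1T\sum_{t=1}^T$, and $\Wd$ for the quadratic Wasserstein distance. An event holds w.h.p.\ if its probability tends to one, and $o_P(1)$ tends to zero in probability. The letter $C$ denotes constants that do not depend on the dimension. The Moreau envelope is $\mathcal M_{\ell(y;\cdot)}(a;b)=\min_x \ell(y;x)+(x-a)^2/(2b)$, with value $\ell(y;a)$ at $b=0$.

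\section{Learning Models}

\subsection{Training Model}
Task $t\le T$ has samples $(a_{t,i},y_{t,i})_{i\le n}$ generated by
\begin{equation}
y_{t,i}=\varphi(a_{t,i}^\top\xi_t),\qquad \xi_t=V_0\theta_t+\sigma v_t\in\R^p .
\end{equation}
The learner observes only the coordinates in a fixed set $\mathcal S$ of size $k$. The observed inputs of task $t$ form the rows of $B_t\in\R^{n\times k}$.

\begin{assumption}[Input/Hidden Vectors]\label{as:1}
The $a_{t,i}$ are standard Gaussian, $V_0$ is a uniformly random $p\times r$ matrix with orthonormal columns, the $v_t$ are uniform on the unit sphere, and the $\theta_t$ are copies of a square--integrable $\theta\in\R^r$. All of these are independent, and $c_0=(\norm{\theta}^2+\sigma^2)^{1/2}$ is almost surely positive.
\end{assumption}

\begin{assumption}[High--dimensional Asymptotics]\label{as:2}
The quantities $n,r,\sigma$ and the law of $\theta$ are fixed, while $p\to\infty$, $k/p\to\chi\in(0,1]$ and $T/k\to\delta\in(0,\infty)$.
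\end{assumption}

The \emph{similarity} of the tasks is $\rho=\norm{\E[\theta\theta^\top/c_0^2]}$. The choice $r=1$, $\theta\equiv1$ gives the model of \cite{ADS}, with $\rho=1/(1+\sigma^2)$. We write the rows of $V_0$ indexed by $\mathcal S$ in polar form as $UM_0$, where $U^\top U=I_r$ and $M_0\succeq0$. The columns of $U$ span the observable part of the shared subspace.

\subsection{A Multi--Task Learning Algorithm}
Let $W=[w_1,\dots,w_T]$, $\bar w=\av w_t$ and $L(y;x)=\frac1n\sum_{i\le n}\ell(y_i;x_i)$. The estimator $\widehat W$ is any minimizer of
\begin{equation}\label{eq:obj}
\cL(W)=\av L(y_t;B_tw_t)+\frac{\gamma_1}{2}\av\norm{w_t}^2+\frac{\gamma_2}{2}\av\norm{w_t-\bar w}^2+\frac{\lambda}{\sqrt T}\norm{W}_* .
\end{equation}
The case $\lambda=0$ is the formulation studied in \cite{ADS}, and the case $\gamma_1=\gamma_2=0$ is the usual trace--norm estimator. Except in Proposition~\ref{prop:mean}, the parameters $\lambda>0$ and $\gamma_1,\gamma_2\ge0$ are fixed.

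For a square--integrable random vector $w$, put
\begin{equation}
\cN(w)=\tr\,(\E ww^\top)^{1/2},\qquad
\cR(w)=\frac{\gamma_1}{2}\E\norm{w}^2+\frac{\gamma_2}{2}\E\norm{w-\E w}^2+\lambda\cN(w).
\end{equation}
We apply these functionals to a matrix by drawing one of its columns uniformly. The penalty in \eqref{eq:obj} is then exactly $\cR(W)$.

\subsection{Performance Measure}
Let $\widehat\beta_t\in\R^p$ equal $\widehat w_t$ on $\mathcal S$ and zero elsewhere. Since $n$ is fixed, the error of one task remains random in the limit, so we average over the tasks:
\begin{equation}
\mathcal E_{\rm test}=4^{-\vartheta}\av\E_a\big[(\varphi(\xi_t^\top a)-\widehat\varphi(\widehat\beta_t^\top a))^2\big].
\end{equation}
Here $a$ is a fresh input, $\vartheta=0$ for regression and $\vartheta=1$ for classification.

\begin{assumption}[Loss and Links]\label{as:3}
The loss $\ell$ is continuous, convex in $x$, and satisfies $0\le\ell(y;x)\le C(1+y^2+x^2)$. The functions $\varphi,\widehat\varphi$ are continuous almost everywhere and grow at most linearly.
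\end{assumption}

Let $\widehat q_t=U^\top\widehat w_t$. The \emph{empirical profile} of $\widehat W$ is the empirical law of $(\theta_t,\widehat q_t,\norm{\widehat w_t-U\widehat q_t})$. We say that the estimator \emph{misses} the shared subspace if $\av\norm{\widehat q_t}^2=o_P(1)$. It \emph{detects} the subspace if $\av\norm{\widehat q_t}^2$ exceeds a positive constant w.h.p.

\vspace{1mm}
\noindent{\bf Validation Models}: In the \emph{linear regression model}, $\varphi$ and $\widehat\varphi$ are the identity and $\ell(y;x)=(y-x)^2/2$. In the \emph{binary classification model}, both are the sign function and $\ell(y;x)=f(yx)$ for $y=\pm1$, where $f$ is differentiable and $f'(0)<0$. This covers the logistic and squared losses.

\section{Symmetric Multi--Task Formulation}\label{sec:sym}
This section concerns the model above, in which all tasks have the same sample size. Section~\ref{sec:gen} gives the general statements.

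\subsection{Precise Asymptotic Predictions}
Let $Z\in\R^{n\times r}$ and $\epsilon\in\R^n$ be standard Gaussian, independent of each other and of $\theta$. The labels of a typical task are
\[
Y=\varphi\Big(\sqrt\chi\,Z\theta+\sqrt{c_0^2-\chi\norm{\theta}^2}\;\epsilon\Big).
\]
Put $\zeta=(Z,Y,\theta)$, and let $G\in\R^{n\times m}$ be standard Gaussian and independent of $\zeta$. A \emph{configuration of order $m\ge0$} consists of a random matrix $\Delta\in\R^{n\times m}$ and a square--integrable random vector $w=(q,c)\in\R^r\times\R^m$. They may depend on $(\zeta,G)$ and on further randomness in any way, subject only to
\begin{equation}\label{eq:budget}
\delta\,\E[\Delta^\top\Delta]\preceq I_m .
\end{equation}
The \emph{fit} of the configuration is $x=Zq+(G+\Delta)c$, its \emph{cost} is $\E L(Y;x)+\cR(w)$, and its \emph{profile} is the law of $(\theta,q,\norm{c})$. Define
\begin{equation}\label{eq:psi}
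\Psi_m=\inf_{(\Delta,w)\text{ of order }m}\ \E L\big(Y;Zq+(G+\Delta)c\big)+\cR(w),\qquad \Psi=\inf_m\Psi_m .
\end{equation}
The sequence $\Psi_m$ is nonincreasing, since one can append an unused column.

The vector $c$ holds the coordinates of a predictor along $m$ directions outside the shared subspace. Directions fixed in advance would produce the Gaussian features $G$. Choosing them after seeing the data shifts these features by $\Delta$, and \eqref{eq:budget} is the budget for this shift.

\begin{theorem}[Symmetric Multi--Task Analysis]\label{th:sym}
Let Assumptions~\ref{as:1}--\ref{as:3} hold.

(a) $\min\cL\to\Psi$ in probability. If $L(y;\cdot)$ is Lipschitz uniformly over the values $y$ of $Y$, then $0\le\Psi_m-\Psi\le C/\sqrt m$ for all $m\ge1$.

(b) If $\gamma_1>0$, there is a unique law $\pi^\star$ such that, for all $\varepsilon>0$, the profile of every configuration of cost at most $\Psi+\varepsilon$ lies within $\Wd$--distance $2\sqrt{\varepsilon/\gamma_1}$ of $\pi^\star$. The empirical profile of $\widehat W$ converges to $\pi^\star$ in $\Wd$, in probability.

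(c) Let $\gamma_1>0$ and $(\theta,q,R)\sim\pi^\star$. Suppose that $\widehat\varphi$ is continuous at $0$, or that $\PP(q=0,R=0)=0$. Then, in probability,
\begin{equation}\label{eq:err}
\mathcal E_{\rm test}\to 4^{-\vartheta}\,\E\big[(\varphi(c_0G_1)-\widehat\varphi(c_1G_1+c_2G_2))^2\big],
\end{equation}
where $c_1=\sqrt\chi\,\theta^\top q/c_0$, $c_2=(\norm{q}^2+R^2-c_1^2)^{1/2}$, and $G_1,G_2$ are standard Gaussian scalars independent of each other and of $(\theta,q,R)$.
\end{theorem}
\begin{proof}
The appendix derives this from Theorem~\ref{th:gen}.
\end{proof}

\subsection{The Critical Number of Tasks}
The next result holds for all $\gamma_1,\gamma_2\ge0$, so it includes the plain trace--norm estimator.

\begin{theorem}[Critical Number of Tasks]\label{th:crit}
Let Assumptions~\ref{as:1}--\ref{as:3} hold.

(a) In the binary classification model, let $0<\lambda<|f'(0)|(1+\delta^{-1/2})/\sqrt n$ and
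\begin{equation}\label{eq:dc}
\delta_c=\Big(\frac{\pi}{2\chi\rho\,(n-1)}\Big)^2\in(0,\infty].
\end{equation}
The estimator misses the shared subspace if $\delta<\delta_c$ and detects it if $\delta>\delta_c$.

(b) In the linear regression model, for every $\lambda>0$ there are $\eta,\tau>0$ such that the unique root $d\ge0$ of
\begin{equation}\label{eq:dreg}
\frac{\eta d}{1+d}\,\big(n+\tau(1+d)^2\big)^2=\norm{Y}^2
\end{equation}
satisfies $\delta\E d^2=1$ and $\eta(\E d+1/\delta)=\lambda^2$. For any such pair, let
\[
Q=\delta\chi\,\E\Big[d\,\Big(\frac{\norm{Y}^2}{c_0^2}-1\Big)\frac{\theta\theta^\top}{c_0^2}\Big].
\]
The estimator misses the subspace if the largest eigenvalue of $Q$ is below $1$, and detects it if this eigenvalue is above $1$.

In both models, if $\gamma_1>0$, then $\av\norm{\widehat w_t}^2=o_P(1)$ below and at the threshold.
\end{theorem}
\begin{proof}
The appendix derives this from Theorem~\ref{th:gcrit}.
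\end{proof}

The threshold \eqref{eq:dc} depends on neither the loss nor the regularization parameters. The relevant amount of data is $T(n-1)^2$ rather than the total sample size $Tn$. The value \eqref{eq:dc} is the one that the spiked covariance rule \cite{BBP} assigns to the vectors $B_t^\top y_t$. In regression, the formulation also reweights the tasks by the size of their labels, through $d$.

\subsection{Regularization Effects}
We first explain why the trace--norm term is needed in this regime. The three results of this subsection are proved at the end of the appendix.

\begin{proposition}[Mean Regularization Alone]\label{prop:mean}
In either validation model, let $\lambda=0$, fix $\gamma_1>0$, and let $\gamma_2\ge0$ depend on $k$ arbitrarily. Then $\av\norm{\widehat w_t-\av\widehat w_t}^2=o_P(1)$.
\end{proposition}

For $\lambda>0$, each task solves its own regularized problem. Given $\Omega\succ0$ of size $r+m$, $\mu\in\R^{r+m}$ and $V\succ0$ of size $m$, define the \emph{separate objective}
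\begin{equation}\label{eq:sep}
\mathsf S(w)=\frac1n\sum_{i=1}^n\mathcal M_{\ell(Y_i;\cdot)}\big((Zq+Gc)_i;\,c^\top Vc\big)
+\frac\lambda2w^\top\Omega^{-1}w+\frac{\gamma_1}2\norm{w}^2+\frac{\gamma_2}2\norm{w-\mu}^2 .
\end{equation}

\begin{lemma}[Separate Formulation]\label{lem:sep}
For every $m\ge1$,
\begin{equation}\label{eq:minmax}
\Psi_m=\inf_{\Omega\succ0,\ \mu}\ \sup_{V\succ0}\ \frac\lambda2\tr\Omega-\frac{\tr V^{-1}}{2n\delta}+\E\min_{w\in\R^{r+m}}\mathsf S(w).
\end{equation}
\end{lemma}

Thus the other tasks act on a given task through a learned center $\mu$, a learned covariance $\Omega$, and a smoothing of the loss whose strength $c^\top Vc$ varies from task to task.

A further effect appears as $m\to\infty$. Lemma~\ref{lem:mem} shows that any square--integrable vector $s$ can be added to the training predictions without changing the profile. The price is at most $\lambda\norm{s/(1+d)}_{L^2}$, for any random weight $d\ge0$ with $\delta\E d^2=1$. Since memorization always has a finite price, the error cannot blow up, even when the total sample size $nT$ equals $k$.

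\begin{corollary}[No Diverging Interpolation Peak]\label{cor:peak}
In the linear regression model, for all $\delta,\lambda>0$ and $\gamma_1,\gamma_2\ge0$,
\[
\mathcal E_{\rm test}\le\Big(1+\frac{\sqrt n}{1+\delta^{-1/2}}\Big)^2\,\E c_0^2+o_P(1).
\]
\end{corollary}

\section{General Multi--Task Formulation}\label{sec:gen}

\subsection{Definitions}
The proofs need Gaussianity only outside the shared subspace, and they do not need the loss to be a sum over samples.

\begin{assumption}[General Tasks]\label{as:4}
We have $B_t=[Z_t,A_t]$ and $T/k\to\delta\in(0,\infty)$. The triples $\zeta_t=(Z_t,Y_t,\theta_t)$ are i.i.d.\ copies of a fixed, finite--dimensional, square--integrable $\zeta=(Z,Y,\theta)$ with $Z\in\R^{n\times r}$. The $A_t\in\R^{n\times(k-r)}$ are i.i.d.\ standard Gaussian matrices independent of all the $\zeta_t$. The observed labels satisfy $\av\norm{y_t-Y_t}^2=o_P(1)$. The task loss $L$ is continuous, convex in $x\in\R^n$, and satisfies $0\le L(y;x)\le C(1+\norm{y}^2+\norm{x}^2)$.
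\end{assumption}

Here $U$ consists of the first $r$ coordinate vectors. Configurations, profiles and $\Psi$ are defined as before. Unequal i.i.d.\ sample sizes $n_t\le n$ are covered by including the weights $1\{i\le n_t\}/n_t$ in the label.

When $L(y;\cdot)$ is differentiable, a \emph{memorizing solution} consists of constants $\eta,\tau>0$ and functions $u=u(Y)\in\R^n$, $d=d(Y)\ge0$, with $\E[d^4+d^2\norm{Z}^2]<\infty$, such that
\begin{equation}\label{eq:memsol}
u=-\nabla_xL\big(Y;\tau(1+d)^2u\big),\quad \norm{u}^2=\frac{\eta d}{1+d},\quad \delta\E d^2=1,\quad \eta\Big(\E d+\frac1\delta\Big)=\lambda^2 .
\end{equation}
Write $u=\norm{u}\nu$ with a unit vector $\nu=\nu(Y)$, and set
\begin{equation}\label{eq:Q}
Q=\delta\,\E\big[d\,(Z^\top\nu\nu^\top Z-I_r)\big].
\end{equation}

\subsection{Asymptotic Predictions}

\begin{theorem}[General Multi--Task Analysis]\label{th:gen}
Under Assumption~\ref{as:4}, conclusions (a) and (b) of Theorem~\ref{th:sym} hold.
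\end{theorem}

\begin{theorem}[General Phase Transition]\label{th:gcrit}
Let Assumption~\ref{as:4} hold, and suppose that a memorizing solution exists. If $Q\prec I_r$, the estimator misses the shared subspace. If $Q\not\preceq I_r$, it detects the subspace. If $Q\preceq I_r$ and $\gamma_1>0$, then $\av\norm{\widehat w_t}^2=o_P(1)$.
\end{theorem}

Both proofs are in the appendix. For the lower bound in Theorem~\ref{th:gen}, convexity lets us solve \eqref{eq:obj} approximately with $O(\log^2k)$ matrix--vector products, and the output of any such computation obeys \eqref{eq:budget}. For the upper bound, we can build a configuration directly when each column of $\Delta$ depends only on earlier columns of $G$. We show that every configuration splits into a part of this kind and a remainder that can be replaced by memorization at no extra cost.

\section{Conclusion}
We determined the high--dimensional limit of convex multi--task feature learning with a bounded number of samples per task, and the number of tasks at which it begins to detect the shared subspace. Three points remain open. We do not know whether a finite order, together with memorization, always attains $\Psi$. The limit of the generalization error is proved only for $\gamma_1>0$, whereas the cost and the threshold also cover $\gamma_1=0$. For sign predictions, \eqref{eq:err} is conditional on $\pi^\star$ giving no mass to the zero predictor.

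\appendix
Subsections A--C work under Assumption~\ref{as:4}, and $A\in\R^{nT\times(k-r)}$ is the matrix obtained by stacking the $A_t$.

\subsection{Preliminaries and Gaussian Conditioning}
The quantity $\cN(w)$ is the trace norm of the map $b\mapsto b^\top w$ into $L^2$. It is therefore a norm, it dominates $\norm{w}_{L^2}$, and it is unchanged by linear isometries. Moreover,
\begin{equation}\label{eq:fact}
\cN(w)=\min\big\{\tfrac12\norm{\Gamma}_F^2+\tfrac12\E\norm{\alpha}^2:\ w=\Gamma\alpha,\ \Gamma\text{ deterministic}\big\}.
\end{equation}
The minimum is attained by the \emph{balanced factorization} $\Gamma=(\E ww^\top)^{1/4}$, $\alpha=\Gamma^+w$, for which $\norm{\Gamma}_F^2=\E\norm{\alpha}^2=\cN(w)$. We write $\Gamma_1$ for the first $r$ rows of $\Gamma$ and $\Gamma_2$ for the rest. By \eqref{eq:fact} and Cauchy--Schwarz, every random matrix $X$ and event $\mathcal A$ satisfy
\begin{equation}\label{eq:basic}
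\E\norm{Xw}\le\norm{\E X^\top X}^{1/2}\cN(w),\qquad
\cR(w1_{\mathcal A^c})\le\cR(w)+\gamma_2\cN(w)^2\,\PP(\mathcal A)^{1/2}.
\end{equation}
For the second bound, expand the variance and note that only the term $-\frac{\gamma_2}2\norm{\E w}^2$ can increase.

Put $K_0=(\E L(Y;0)+1)/\lambda$. Comparison with $W=0$ and the usual norm bound for Gaussian matrices show that w.h.p.
\begin{equation}\label{eq:good}
\cN(\widehat W)\le K_0\ \text{ for every minimizer},\qquad \norm{\av B_t^\top B_t}\le C .
\end{equation}
If a configuration has finite cost, replace $w$ by $w1\{\norm{w}\le K\}$. By dominated convergence, the cost and the profile converge to the original ones as $K\to\infty$. We call this step \emph{truncation}.

Consider the following protocol, where $\mathcal G_0$ is a $\sigma$--field independent of $A$. Queries $f_1,e_1,\dots,f_J,e_J$ are chosen in this order, each as a function of $\mathcal G_0$ and the earlier answers. The $f_j\in\R^{nT}$ are orthonormal, and so are the $e_j\in\R^{k-r}$. The answer to $f_j$ is $(A^\top f_j,h_j')$ and the answer to $e_j$ is $(Ae_j,g_j')$, where $h_j',g_j'$ are fresh standard Gaussian vectors. Let $P_j^e$ and $P_j^f$ project onto the spans of the first $j$ queries of each kind, and set
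\[
h_j=(I-P^e_{j-1})A^\top f_j+P^e_{j-1}h_j',\qquad g_j=(I-P^f_j)Ae_j+P^f_jg_j' .
\]
Let $\mathbf E,\mathbf F,\mathbf G,\mathbf H$ have columns $e_j,f_j,g_j,h_j$.

\begin{lemma}[Adaptive Queries]\label{lem:query}
The matrices $\mathbf G,\mathbf H$ are standard Gaussian, independent of each other and of $\mathcal G_0$, and
\[
A\mathbf E=\mathbf G+\mathbf F\mathbf H^\top\mathbf E+\mathbf R,\qquad \E\norm{\mathbf R}_F^2=J^2 .
\]
\end{lemma}
\begin{proof}
Given the past, the compression of $A$ to the orthogonal complements of the previous queries is standard Gaussian. This follows by induction, because the only new information about $A$ in an answer is one row or column of that compression, in a basis determined by the past. Hence each $h_j$ and $g_j$ is standard Gaussian given the past.

For $i\le j$ we have $f_i^\top Ae_j=h_i^\top e_j$, while for $i>j$ we have $h_i^\top e_j=(h_i')^\top e_j$. So column $j$ of $-\mathbf R$ equals $P_j^fg_j'+\sum_{i>j}f_i\,(h_i')^\top e_j$. Its expected squared norm is $j+(J-j)=J$.
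\end{proof}

\subsection{Sharp Asymptotic Analysis of the Multi--Task Formulation}

\subsubsection{A Low--Rank Solution from Few Products}
\begin{lemma}\label{lem:alg}
Suppose that $y_t=Y_t$ and that $L(Y;\cdot)$ is $M$--Lipschitz. Fix $m\ge1$. There is a randomized algorithm that knows the $\zeta_t$, accesses $A$ only through $O(\log^2k)$ products of $A$ or $A^\top$ with a vector, and returns $W$ with $\cN(W)\le K_0$ and
\[
\cL(W)\le\min\cL+C/\sqrt m\quad\text{w.h.p.},
\]
where $C$ does not depend on $m$. The last $k-r$ coordinates of all columns of $W$ lie in the span of $m$ vectors that were multiplied by $A$.
\end{lemma}
\begin{proof}
Condition on data satisfying \eqref{eq:good}. Let $N=k+T+1$ and $\mathcal X=\{X\in\R^{N\times N}:X\succeq0,\ \tr X=2K_0\}$, with blocks of sizes $k,T,1$. Let $\cL_0$ be \eqref{eq:obj} without the trace norm, and put
\[
\Phi(X)=\cL_0(\sqrt TX_{12})+\tfrac\lambda2(\tr X_{11}+\tr X_{22}).
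\]
By \eqref{eq:fact}, $\Phi(X)\ge\cL(\sqrt TX_{12})$ on $\mathcal X$ and $\min_{\mathcal X}\Phi=\min\cL$. At $X\in\mathcal X$, with $W=\sqrt TX_{12}$, the convex function $\Phi$ has a symmetric subgradient $D$ with diagonal blocks $\frac\lambda2I,\frac\lambda2I,0$ and
\[
D_{12}=\frac1{2\sqrt T}\big[B_t^\top u_t+\gamma_1w_t+\gamma_2(w_t-\bar w)\big]_{t\le T},\qquad u_t\in\partial L(Y_t;B_tw_t),
\]
the last row and column being zero. Since $\norm{u_t}\le M$, \eqref{eq:good} gives $\norm{D}\le C_0$ for a constant $C_0$.

\emph{The iteration.} For $j\le J_0=\lceil m\log N\rceil$, let
\[
S_j=-\frac1{C_0\sqrt m}\sum_{i<j}D_i,\qquad X_j=\frac{2K_0\,e^{S_j}}{\tr e^{S_j}} .
\]
We have $\norm{S_j}=O(\log k)$. So a fixed Taylor polynomial $P$ of degree $O(\log k)$ satisfies $|P(s)e^{-s/2}-1|\le1/k$ on the spectrum of every $S_j$. Then $X_j'=2K_0P(S_j)^2/\tr P(S_j)^2$ satisfies $\norm{X_j'-X_j}_*=O(1/k)$. With a fresh standard Gaussian $\Xi_j\in\R^{N\times m}$, set
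\[
\widetilde X_j=\tfrac1m(X_j')^{1/2}\Xi_j\Xi_j^\top(X_j')^{1/2},\qquad \widehat X_j=2K_0\widetilde X_j/\tr\widetilde X_j,
\]
and let $D_j$ be the above subgradient at $\widehat X_j$. The output is $\sqrt T(\widehat X_j)_{12}$ for the index $j$ minimizing $\Phi(\widehat X_j)$.

The matrix $\widehat X_j$ is determined by $P(S_j)\Xi_j$. Multiplying a vector by $S_j$ takes one product with $A$ and one with $A^\top$. The fits at $\widehat X_j$ take $m$ more products with $A$, and these give the span property. The total is $O(\log^2k)$ products.

\emph{The accuracy.} The Golden--Thompson inequality and $e^s\le1+s+s^2$ for $|s|\le1$ give
\[
\log\tr e^{S_{j+1}}\le\log\tr e^{S_j}-\frac{\langle D_j,X_j\rangle}{2K_0C_0\sqrt m}+\frac1m .
\]
Sum over $j$, and use $\log\tr e^{S}\ge\langle S,X\rangle/(2K_0)$ for $X\in\mathcal X$. This gives $J_0^{-1}\sum_j\langle D_j,X_j-X\rangle\le4K_0C_0/\sqrt m$. By convexity,
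\begin{equation}\label{eq:regret}
\min_j\Phi(\widehat X_j)-\min_{\mathcal X}\Phi\le\frac{4K_0C_0}{\sqrt m}+\frac1{J_0}\sum_j\varepsilon_j,\qquad \varepsilon_j=|\langle D_j,\widehat X_j-X_j\rangle|\le4K_0C_0 .
\end{equation}
Put $X=\widetilde X_j-X_j'$, and let $w_t'$ be the columns of $\sqrt TX_{12}$. We have $\norm{\widehat X_j-\widetilde X_j}_*=|\tr X|$. Hence, whatever the vectors $u_t$ are,
\[
\varepsilon_j\le M\av\norm{B_tw_t'}+C\big(\norm{X_{12}}_F+|\tr X_{11}+\tr X_{22}|+|\tr X|+1/k\big).
\]
Given the past, $a^\top Xb$ is centered with variance at most $\frac2m(a^\top X_j'a)(b^\top X_j'b)$ for fixed $a,b$. The two traces are centered with variance at most $8K_0^2/m$. In particular, $\E\norm{X_{12}}_F^2\le C/m$ and
\[
\E\norm{B_tw_t'}^2\le\frac{2T}m\,\tr\big(B_t(X_j')_{11}B_t^\top\big)\,\big((X_j')_{22}\big)_{tt}.
\]
Cauchy--Schwarz over $t$ and \eqref{eq:good} then give $\E\av\norm{B_tw_t'}\le C/\sqrt m$. So $\varepsilon_j$ has conditional mean at most $C/\sqrt m$ for large $k$. Since $J_0\to\infty$, Azuma's inequality and \eqref{eq:regret} finish the proof.
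\end{proof}

\subsubsection{The Lower Bound}
Assume first the hypotheses of Lemma~\ref{lem:alg}. By orthogonalizing its queries and inserting dummy ones, we run the algorithm within the protocol, with $J=O(\log^2k)$. Here $\mathcal G_0$ contains the $\zeta_t$ and the $\Xi_j$. The output has columns $w_t=(q_t,\mathbf E\Pi c_t)$, where $\Pi\in\R^{J\times m}$ has orthonormal columns and depends on the data. By Lemma~\ref{lem:query},
\[
B_tw_t=Z_tq_t+(\mathbf G_t\Pi+\boldsymbol\Delta_t)c_t,\qquad \boldsymbol\Delta=(\mathbf F\mathbf H^\top\mathbf E+\mathbf R)\Pi ,
\]
where the subscript $t$ selects the $n$ rows of task $t$. Since $\norm{\boldsymbol\Delta}\le\norm{\mathbf H}+\norm{\mathbf R}=\sqrt k(1+o_P(1))$, we obtain
\begin{equation}\label{eq:empb}
\delta\av\boldsymbol\Delta_t^\top\boldsymbol\Delta_t\preceq(1+o_P(1))I_m .
\end{equation}
Also, for every bounded Lipschitz function $\psi$,
\begin{equation}\label{eq:unif}
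\sup_{\Pi^\top\Pi=I_m}\big|\av\psi(\zeta_t,\mathbf G_t\Pi)-\E\psi(\zeta,G)\big|=o_P(1).
\end{equation}
Indeed, for fixed $\Pi$, Hoeffding's inequality makes any fixed deviation exponentially unlikely in $T$. The average is $O_P(1)$--Lipschitz in $\Pi$ because $\norm{\mathbf G}=O_P(\sqrt T)$. Finally, a net of any fixed mesh has size $e^{O(J)}=e^{o(T)}$.

Every subsequence has a further subsequence along which \eqref{eq:empb} and \eqref{eq:unif} hold almost surely, for a countable convergence--determining family of functions $\psi$. Fix such an outcome. The empirical laws of $(\zeta_t,\mathbf G_t\Pi,\boldsymbol\Delta_t,q_t,c_t)$ are tight. By Fatou's lemma, each limit point satisfies \eqref{eq:budget}, so it is the law of a configuration of order $m$.

The cost is lower semicontinuous along such a limit. This is because $L$ is continuous and nonnegative, the mean of $(q_t,c_t)$ converges, and its second moment matrix can only drop in the semidefinite order. Therefore $\cL(W)\ge\Psi_m-o_P(1)$, and
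\begin{equation}\label{eq:lowm}
\min\cL\ge\Psi_m-C/\sqrt m-o_P(1).
\end{equation}

Now return to Assumption~\ref{as:4}, and fix $K\ge1$. The loss $L'(y;x)=\min_{x'}L(y;x')+M\norm{x-x'}$ is continuous, convex and $M$--Lipschitz in $x$, and $0\le L'\le L$. For $M=M(K)$ large, it equals $L$ when $\norm{y},\norm{x}\le K$. Let $\cL'$ and $\Psi'$ correspond to the loss $L'$ and the labels $Y_t$. Letting $m\to\infty$ in \eqref{eq:lowm} gives $\min\cL'\ge\Psi'-o_P(1)$.

Set to zero the columns of $\widehat W$ for which $\norm{Y_t}>K$, or $\norm{B_t\widehat w_t}>K$, or $\norm{y_t-Y_t}>\varepsilon_k$, where $\varepsilon_k\to0$ slowly enough. By \eqref{eq:basic}, \eqref{eq:good} and Markov's inequality, their fraction is at most $C/K+o_P(1)$. We use \eqref{eq:basic} for the penalty, the integrability of $L(Y;0)$ for the removed columns, and the uniform continuity of $L$ on compact sets for the others. This gives
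\[
\min\cL'\le\min\cL+\varepsilon(K)+o_P(1),\qquad\text{where }\varepsilon(K)\to0\text{ as }K\to\infty .
\]
Similarly, a configuration of $L'$--cost at most $\Psi'+1/K$ has $\cN(w)\le K_0$. So $\E\norm{x}\le C$ by \eqref{eq:basic} and \eqref{eq:budget}, whatever its order. Setting $w=0$ when $\norm{Y}>K$ or $\norm{x}>K$ shows that $\Psi\le\Psi'+\varepsilon(K)$, for another function $\varepsilon(K)\to0$. Letting $K\to\infty$ yields
\begin{equation}\label{eq:low}
\min\cL\ge\Psi-o_P(1).
\end{equation}

\subsubsection{Realizing Causal Configurations}
Call a configuration \emph{causal} if $\delta\E\Delta^\top\Delta=I_m$ and there is a finite standard Gaussian array $G^0$, independent of $(\zeta,G)$, with the following properties. Column $j$ of $\Delta$ is a function of $\zeta$, $G^0$ and the first $j-1$ columns of $G$, and $w$ is a function of $(\zeta,G^0,G)$. Truncation preserves causality.

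\begin{lemma}[Realization]\label{lem:real}
For a causal configuration with bounded $w$, there are random matrices $W$ such that, in probability, $\cL(W)$ converges to its cost and the empirical profile of $W$ converges to its profile in $\Wd$.
\end{lemma}
\begin{proof}
Run the protocol with $J=m$, where $\mathcal G_0$ contains the $\zeta_t$ and i.i.d.\ copies $G^0_t$. At step $j$, evaluate column $j$ of $\Delta$ in each task, using that task's entries of $g_1,\dots,g_{j-1}$. Stack the results into $\boldsymbol\Delta^j\in\R^{nT}$. Obtain $f_j$ from $\boldsymbol\Delta^j$ by Gram--Schmidt, with an arbitrary choice in case of linear dependence. Let $e_j$ be the normalization of $(I-P^e_{j-1})A^\top f_j$.

By Lemma~\ref{lem:query}, the triples $(\zeta_t,G^0_t,\mathbf G_t)$ are i.i.d.\ copies of $(\zeta,G^0,G)$. They define i.i.d.\ copies $(\boldsymbol\Delta_t,q_t,c_t,x_t)$ of $(\Delta,q,c,x)$. The law of large numbers gives $\boldsymbol\Delta^\top\boldsymbol\Delta/k\to I_m$, so $\norm{\sqrt k\,\mathbf F-\boldsymbol\Delta}_F=o_P(\sqrt k)$.

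Next, $h_i^\top e_j$ is zero for $i<j$, because $h_i$ lies in the span of $e_1,\dots,e_i$. It is $O_P(1)$ for $i>j$, and it is $\sqrt k(1+o_P(1))$ for $i=j$. Lemma~\ref{lem:query} therefore gives $\norm{A\mathbf E-\mathbf G-\boldsymbol\Delta}_F=o_P(\sqrt k)$.

Take $w_t=(q_t,\mathbf Ec_t)$. Since $c$ is bounded, $\av\norm{B_tw_t-x_t}^2=o_P(1)$. So the empirical law of $(y_t,B_tw_t,\theta_t,q_t,c_t)$ converges in $\Wd$ to the law of $(Y,x,\theta,q,c)$. Both claims follow, since $L$ is continuous with quadratic growth.
\end{proof}

\begin{lemma}[Memorization]\label{lem:mem}
Consider a configuration with fit $x\in L^2$. Let $d\ge0$ and $z\in\R^n$ be random, with $\delta\E d^2=1$ and $(1+d)z\in L^2$. Then there are configurations whose profiles converge to the given profile and whose costs have limit superior at most
\[
\E L\big(Y;x+(1+d)z\big)+\cR(w)+\lambda\norm{z}_{L^2}.
\]
They are causal if the given configuration is causal and $(d,z)$ is a function of $(\zeta,G^0,G)$.
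\end{lemma}
\begin{proof}
Write $z=\norm{z}\nu$ with a unit vector $\nu=\nu(z)$. Take fresh standard Gaussian vectors $g_{l,j}\in\R^n$ for $1\le l\le N$ and $0\le j\le N$. For each $(l,j)$ with $j\ge1$, in lexicographic order, append
\[
g_{l,j}\ \text{ to }G,\qquad d\,\nu\nu^\top g_{l,j-1}\ \text{ to }\Delta,\qquad N^{-2}\sum_{i=1}^Nz^\top g_{l,i}\ \text{ to }c .
\]
The new columns of $\Delta$ have squared $L^2$ norm $1/\delta$. They are orthogonal in $L^2$ to each other and to the old columns. So \eqref{eq:budget} is preserved. Causality is preserved under the stated condition, after adding the $g_{l,0}$ to $G^0$.

The second moment matrix of the appended coefficients $c'$ has $N$ eigenvalues equal to $N^{-2}\E\norm{z}^2$, and its other eigenvalues vanish. Hence $\cN(c')=\norm{z}_{L^2}$, while $\norm{c'}_{L^2}\to0$ as $N\to\infty$. This gives the convergence of the profiles and the bound on the penalty.

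Put $\bar g_l=N^{-1/2}\sum_{j=1}^Ng_{l,j}$ and $\bar g_l'=N^{-1/2}\sum_{j=0}^{N-1}g_{l,j}$. The fit increases by
\[
\frac1N\sum_{l=1}^N(\bar g_l+d\,\nu\nu^\top\bar g_l')\,\bar g_l^\top z .
\]
Given $(d,z)$, this has mean $(1+d-d/N)z$ and variance at most $C(1+d)^2\norm{z}^2/N$. So it converges to $(1+d)z$ in $L^2$, and the expected losses converge.
\end{proof}

\subsubsection{Making a Configuration Causal}
\begin{lemma}\label{lem:causal}
Consider any configuration with bounded $w$. On an extension of the probability space there is a random $w^\circ\in\R^{r+m}$ with
\[
\kappa:=\E\norm{w}^2-\E\norm{w^\circ}^2\ \ge\ \E\norm{w-w^\circ}^2 ,
\]
for which the following holds. There are causal configurations with bounded coefficients whose profiles converge to that of $w^\circ$, and whose costs have limit superior at most the original cost minus $\gamma_1\kappa/2$.
\end{lemma}
\begin{proof}
\emph{Step 1: revealing $G$ gradually.} For $0\preceq\Sigma\preceq I_m$, write $G=H+H'$, where $H,H'$ are independent and have i.i.d.\ Gaussian rows with covariances $\Sigma$ and $I-\Sigma$. Such splittings are always drawn conditionally independently of $(\zeta,\Delta,w)$ given $G$. In particular, they are independent of $\zeta$. Define
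\[
\Lambda(\Sigma)=\delta\,\E\big[\E[\Delta\mid\zeta,H]^\top\,\E[\Delta\mid\zeta,H]\big].
\]
If $\Sigma\preceq\Sigma'$, we can split $G$ into three independent pieces with covariances $\Sigma$, $\Sigma'-\Sigma$ and $I-\Sigma'$. The conditional Jensen inequality then gives $\Lambda(\Sigma)\preceq\Lambda(\Sigma')\preceq I_m$. Hence the sequence $\Sigma_0=0$, $\Sigma_{j+1}=\Lambda(\Sigma_j)$ increases to a limit $\Sigma_\infty\preceq I_m$.

Split $G=H_\infty+\widetilde G$. Here $H_0=0,H_1,\dots$ has independent Gaussian increments, $H_j$ has row covariance $\Sigma_j$, $H_\infty=\lim H_j$, and $\widetilde G$ is independent of all the $H_j$. Let $\cF_j=\sigma(\zeta,H_1,\dots,H_j)$, and let $\cF$ be generated by all the $\cF_j$. The martingale $\Delta_j=\E[\Delta\mid\cF_j]=\E[\Delta\mid\zeta,H_j]$ satisfies
\begin{equation}\label{eq:mart}
\delta\E\Delta_j^\top\Delta_j=\Sigma_{j+1}.
\end{equation}
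In this proof, a bar denotes conditional expectation given $\cF$ and a tilde denotes the remainder. Martingale convergence gives $\delta\E\bar\Delta^\top\bar\Delta=\Sigma_\infty$. Subtracting this from \eqref{eq:budget} yields
\begin{equation}\label{eq:rest}
\delta\E\widetilde\Delta^\top\widetilde\Delta\preceq I-\Sigma_\infty .
\end{equation}
Set $w^\circ=(\bar q,\Sigma_\infty^{1/2}\bar c)$ and $x^\circ=Z\bar q+(H_\infty+\bar\Delta)\bar c$. The inequality for $\kappa$ follows from $(I-\Sigma_\infty^{1/2})^2\preceq I-\Sigma_\infty$. Also, the variance of $w^\circ$ is at most that of $w$.

\emph{Step 2: the causal part.} Write $\Sigma_j-\Sigma_{j-1}=O_j^\top O_j$, where $O_j$ has full row rank and may be empty. With $\Delta_{-1}=0$, put
\[
G^{(j)}=(H_j-H_{j-1})O_j^+,\qquad \Delta^{(j)}=(\Delta_{j-1}-\Delta_{j-2})O_j^+ .
\]
The $G^{(j)}$ are independent standard Gaussian matrices, and $\Delta^{(j)}$ is a function of $\zeta,G^{(1)},\dots,G^{(j-1)}$. By \eqref{eq:mart} and the orthogonality of martingale increments, the columns of all the $\sqrt\delta\,\Delta^{(j)}$ are orthonormal in $L^2$. Both increments have their rows in the row space of $O_j$, so they are recovered by multiplying on the right by $O_j$.

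Let $(q_J,c_J)=\E[w\mid\cF_J]$. The first $J$ blocks, with coefficients $(q_J,O_1c_J,\dots,O_Jc_J)$, form a causal configuration. Its fit is $Zq_J+(H_J+\Delta_{J-1})c_J$, which converges to $x^\circ$ in $L^2$ because $w$ is bounded. Its coefficient vector is an isometric image of $(q_J,\Sigma_J^{1/2}c_J)$, which converges to $w^\circ$ in $L^2$.

\emph{Step 3: the remainder.} Since $\widetilde G$ is centered and independent of $\cF$,
\[
\bar x=x^\circ+s,\qquad s=\E\big[(\widetilde G+\widetilde\Delta)\widetilde c\mid\cF\big].
\]
Let $w=\Gamma\alpha$ be the balanced factorization, so that $\alpha$ is bounded and $\widetilde c=\Gamma_2\widetilde\alpha$. Put
\[
\beta^2=\tr\Gamma_2^\top(I-\Sigma_\infty)\Gamma_2,\qquad \beta_1^2=\E\big[\norm{\widetilde\Delta\Gamma_2}_F^2\mid\cF\big].
\]
For every $\cF$--measurable unit vector $\nu$, we have $\E[\norm{\Gamma_2^\top\widetilde G^\top\nu}^2\mid\cF]=\beta^2$. Take $\nu$ in the direction of $s$. The conditional Cauchy--Schwarz and Minkowski inequalities give
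\[
\norm{s}\le(\beta+\beta_1)\,\E\big[\norm{\widetilde\alpha}^2\mid\cF\big]^{1/2}.
\]
By \eqref{eq:rest}, $\delta\E\beta_1^2\le\beta^2$. So there is an $\cF$--measurable $d\ge0$ with $\beta_1\le\beta d$ and $\delta\E d^2=1$: add a suitable constant to $\beta_1/\beta$, or take $d=\delta^{-1/2}$ if $\beta=0$. The vector $z=s/(1+d)$ is bounded, and
\[
\norm{z}_{L^2}\le\beta\norm{\widetilde\alpha}_{L^2}\le\tfrac12\beta^2+\tfrac12\E\norm{\widetilde\alpha}^2 .
\]
On the other hand, \eqref{eq:fact} gives
\[
\cN(w^\circ)\le\tfrac12\norm{\Gamma_1}_F^2+\tfrac12\tr\Gamma_2^\top\Sigma_\infty\Gamma_2+\tfrac12\E\norm{\bar\alpha}^2 .
\]
Adding the two bounds yields the key inequality
\begin{equation}\label{eq:key}
\cN(w^\circ)+\norm{z}_{L^2}\le\tfrac12\norm{\Gamma}_F^2+\tfrac12\E\norm{\alpha}^2=\cN(w).
\end{equation}

\emph{Step 4: assembling the parts.} Let $z_J=\E[z\mid\cF_J]$, and let $d_J$ be $\E[d\mid\cF_J]$ rescaled so that $\delta\E d_J^2=1$. Then $z_J\to z$ and $(1+d_J)z_J\to s$ in $L^2$. Apply Lemma~\ref{lem:mem} with $(d_J,z_J)$ to the configuration of Step 2, truncate, and take a diagonal sequence as $J\to\infty$. The resulting configurations are causal, and their profiles converge to that of $w^\circ$. The limit superior of their costs is at most
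\[
\E L(Y;\bar x)+\cR(w^\circ)+\lambda\norm{z}_{L^2}\le\E L(Y;x)+\cR(w)-\gamma_1\kappa/2,
\]
by Jensen's inequality, Step 1 and \eqref{eq:key}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:gen}}
Take a configuration with bounded $w$, cost at most $\Psi+\varepsilon$ and profile $\pi$. Fix $\varepsilon'>0$. By Lemmas~\ref{lem:causal} and~\ref{lem:real}, there are matrices $W$ such that, w.h.p.,
\[
\cL(W)\le\Psi+\varepsilon-\gamma_1\kappa/2+\varepsilon'
\]
and the empirical profile of $W$ is within $\sqrt\kappa+\varepsilon'$ of $\pi$. By truncation, $\varepsilon$ can be taken arbitrarily small. Together with \eqref{eq:low}, this proves $\min\cL\to\Psi$. The rate in (a) follows by applying \eqref{eq:lowm} with the labels $Y_t$.

Now let $\gamma_1>0$. Strong convexity and \eqref{eq:low} give, w.h.p.,
\[
\frac{\gamma_1}2\av\norm{w_t-\widehat w_t}^2\le\cL(W)-\min\cL\le\varepsilon-\frac{\gamma_1\kappa}2+2\varepsilon' .
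\]
Since $\varepsilon'$ is arbitrary, $\kappa\le2\varepsilon/\gamma_1$, and the empirical profile $\widehat\pi$ of $\widehat W$ satisfies
\begin{equation}\label{eq:stab}
\Wd(\widehat\pi,\pi)\le\sqrt\kappa+\sqrt{2\varepsilon/\gamma_1-\kappa}+o_P(1)\le2\sqrt{\varepsilon/\gamma_1}+o_P(1).
\end{equation}
Truncation extends the final bound to unbounded $w$. By the triangle inequality, the profiles of a minimizing sequence of configurations form a Cauchy sequence in $\Wd$. Let $\pi^\star$ be its limit. Then \eqref{eq:stab} gives first $\widehat\pi\to\pi^\star$ and then $\Wd(\pi,\pi^\star)\le2\sqrt{\varepsilon/\gamma_1}$. The latter bound, applied to the minimizing sequence, determines $\pi^\star$ uniquely. This proves (b). \qed

\subsection{The Phase Transition: Proof of Theorem~\ref{th:gcrit}}
Put $z=\tau(1+d)u$, $s=(1+d)z\in L^2$ and $\Psi_{\rm mem}=\E L(Y;s)+\tau\lambda^2$. By \eqref{eq:memsol}, $\E(1+d)^2\norm{u}^2=\eta\,\E[d+d^2]=\lambda^2$. Hence
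\[
\lambda\norm{z}_{L^2}=\E u^\top s=\tau\lambda^2 .
\]
Lemma~\ref{lem:mem}, applied with $w=0$, gives $\Psi\le\Psi_{\rm mem}$.

Let $\Delta$ satisfy \eqref{eq:budget}, and let $b=(b_1,b_2)\in\R^{r+m}$. Put $h=\nu^\top(Zb_1+Gb_2)$, $e=\nu^\top\Delta b_2$ and $g=u^\top[Z,G+\Delta]b$. Then
\[
g^2=\frac{\eta d}{1+d}(h+e)^2=\eta(dh^2+e^2)-\frac{\eta\,(e-dh)^2}{1+d}.
\]
Since $G$ is independent of $\zeta$, taking expectations and using \eqref{eq:memsol} gives
\begin{equation}\label{eq:id}
\E g^2=\lambda^2\norm{b}^2+\frac\eta\delta\,b_1^\top(Q-I)b_1-\eta\Big(\frac{\norm{b_2}^2}\delta-\E e^2\Big)-\eta\,\E\frac{(e-dh)^2}{1+d}.
\end{equation}

\emph{If $Q\preceq I$, then $\Psi=\Psi_{\rm mem}$.} By \eqref{eq:budget} and \eqref{eq:id}, $\E g^2\le\lambda^2\norm{b}^2$ for all $b$. So \eqref{eq:basic} gives $\E u^\top x\le\lambda\cN(w)$ for every configuration. Convexity gives
\[
\E L(Y;x)\ge\E L(Y;s)-\E u^\top(x-s)=\Psi_{\rm mem}-\E u^\top x .
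\]
Every cost is therefore at least $\Psi_{\rm mem}+\frac{\gamma_1}2\E\norm{w}^2$, which proves the claim. If $\gamma_1>0$, minimizing sequences have $\E\norm{w}^2\to0$. Theorem~\ref{th:gen} then gives $\av\norm{\widehat w_t}^2=o_P(1)$.

\emph{If $Q\not\preceq I$, then $\Psi<\Psi_{\rm mem}$.} Choose $b_0$ with $b_0^\top(Q-I)b_0>0$. Take $m=1$, $b=(\varepsilon b_0,1)$ and
\[
\Delta=a_\varepsilon\,d\,h\,\nu,\qquad a_\varepsilon=\big(1+\varepsilon^2\delta\,\E[d^2(\nu^\top Zb_0)^2]\big)^{-1/2}.
\]
Then \eqref{eq:budget} holds with equality and the third term of \eqref{eq:id} vanishes. The fourth term is $O(\varepsilon^4)$, because $1-a_\varepsilon=O(\varepsilon^2)$. The second term is a positive multiple of $\varepsilon^2$. So for small $\varepsilon$ and large $K$, the variable $g_K=g1\{|g|\le K\}$ satisfies $\norm{g_K}_{L^2}>\lambda\norm{b}$.

Apply Lemma~\ref{lem:mem} to $w=t\,g_Kb$, with $(d,z)$ as above. By convexity we may differentiate under the expectation, so as $t\downarrow0$,
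\[
\Psi\le\Psi_{\rm mem}-t\norm{g_K}_{L^2}^2+t\lambda\norm{b}\,\norm{g_K}_{L^2}+o(t).
\]
This proves the claim.

\emph{From costs to overlaps.} For $a>0$, replace $Z_t$ by $aZ_t$ and keep the labels. The new problem satisfies Assumption~\ref{as:4} and has the same memorizing solution, with matrix $Q_a=\delta\E[d(a^2Z^\top\nu\nu^\top Z-I)]$. Let $W^a$ be $\widehat W$ with each $\widehat q_t$ divided by $a$. Its fits in the new problem equal those of $\widehat W$ in the old one. If $Q_a\preceq I$, Theorem~\ref{th:gen}, applied to both problems, gives
\begin{equation}\label{eq:scale}
\cR(W^a)-\cR(\widehat W)\ge\Psi_{\rm mem}-\Psi-o_P(1).
\end{equation}
If $Q\prec I$, choose $a>1$ with $Q_a\preceq I$. The quadratic penalties do not increase. With $\Gamma$ from the balanced factorization of $\widehat W$, \eqref{eq:fact} shows that the left side of \eqref{eq:scale} is at most $-\frac\lambda2(1-a^{-2})\norm{\Gamma_1}_F^2$. Hence $\norm{\Gamma_1}_F^2=o_P(1)$. Since $\av\norm{\widehat q_t}^2\le K_0\norm{\Gamma_1}_F^2$ w.h.p., the estimator misses the subspace.

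If $Q\not\preceq I$, choose $a$ small enough that $Q_a\preceq I$. The matrix $W^a-\widehat W$ has rank at most $r$. So, by \eqref{eq:good}, the left side of \eqref{eq:scale} is w.h.p.\ at most $C(\av\norm{\widehat q_t}^2)^{1/2}$. Since $\Psi_{\rm mem}-\Psi>0$, the estimator detects the subspace. \qed

\subsection{Specializing the Results to Section~\ref{sec:sym}}

\subsubsection{Proof of Theorem~\ref{th:sym}}
The penalty is invariant under rotations of $\R^k$. So we may condition on $V_0$ and use a basis that starts with the columns of $U$. Then $B_t=[Z_t,A_t]$ is standard Gaussian.

Let $\widetilde B_t\in\R^{n\times p}$ be the full input matrix of task $t$. After enlarging the probability space if needed,
\[
\widetilde B_tV_0=Z_tM_0+Z_t'(I-M_0^2)^{1/2},
\]
where $Z_t'$ is standard Gaussian and independent of $B_t$. Moreover, $M_0\to\sqrt\chi\,I$ in probability. Write $v_t=v_t'/\norm{v_t'}$ with $v_t'$ standard Gaussian. Then $\epsilon_t=(\widetilde B_t\widetilde B_t^\top)^{-1/2}\widetilde B_tv_t'$ is standard Gaussian and independent of $\widetilde B_t$, and $\widetilde B_tv_t-\epsilon_t\to0$ in $L^2$. Set
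\[
Y_t=\varphi\big(\sqrt\chi\,Z_t\theta_t+\sqrt{1-\chi}\,Z_t'\theta_t+\sigma\epsilon_t\big).
\]
The argument of $\varphi$ has a fixed absolutely continuous law, and it differs from $\widetilde B_t\xi_t$ by $o(1)$ in $L^2$. Hence $\E\norm{y_t-Y_t}^2\to0$ by Assumption~\ref{as:3}. So Assumption~\ref{as:4} holds, and (a) and (b) follow from Theorem~\ref{th:gen}.

For (c), note that $\xi_t^\top\widehat\beta_t=\theta_t^\top M_0\widehat q_t+\sigma v_t^\top\widehat\beta_t$. Since $\norm{[v_1,\dots,v_T]}=O_P(1)$, \eqref{eq:basic} and \eqref{eq:good} give $\av|v_t^\top\widehat\beta_t|=O_P(T^{-1/2})$. Also, $\av\big|\norm{\xi_t}^2-\norm{\theta_t}^2-\sigma^2\big|=o_P(1)$. By (b), the empirical law of the Gram matrix of $(\xi_t,\widehat\beta_t)$ therefore converges, together with its first absolute moment, to the law of
\[
\begin{bmatrix}c_0^2&c_0c_1\\ c_0c_1&c_1^2+c_2^2\end{bmatrix}.
\]
The error of a task is a function of this Gram matrix with at most linear growth. Under the hypothesis of (c), this function is almost surely continuous at the limit. This proves \eqref{eq:err}. \qed

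\subsubsection{Proof of Theorem~\ref{th:crit}}
In each model we exhibit a memorizing solution and compute $Q$. The result then follows from Theorem~\ref{th:gcrit}.

(a) Take $d=\delta^{-1/2}$. Since $f$ is convex, differentiable and nonnegative, $f'$ is continuous and its limit at $+\infty$ is nonnegative. So there is $s_0>0$ with $-f'(s_0)=\lambda\sqrt n/(1+d)$. Put
\[
u=\frac{\lambda\,Y}{(1+d)\sqrt n},\qquad \eta=\frac{\lambda^2}{d(1+d)},
\]
and choose $\tau$ so that $\tau(1+d)^2u=s_0Y$. Then \eqref{eq:memsol} holds, with $\nu=Y/\sqrt n$. Let $Z_i^\top$ be the rows of $Z$. Given $\theta$, the vectors $Y_iZ_i$ are independent, with second moment $I_r$ and mean $\sqrt{2\chi/\pi}\,\theta/c_0$. Hence
\[
Q=\sqrt\delta\,(n-1)\,\frac{2\chi}\pi\,\E[\theta\theta^\top/c_0^2],
\]
whose largest eigenvalue is $\sqrt{\delta/\delta_c}$.

(b) The first equation in \eqref{eq:memsol} reads $u=Y/(n+\tau(1+d)^2)$, and the second then becomes \eqref{eq:dreg}. The left side of \eqref{eq:dreg} increases from $0$ to $\infty$ in $d$. So the root is unique, it is continuous and decreasing in $\eta$ and $\tau$, and $d^4\le\norm{Y}^2/(\eta\tau^2)$. For each $\tau$ there is thus a unique $\eta(\tau)$ with $\delta\E d^2=1$, and $\eta(\tau)$ is continuous and decreasing.

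Consider the continuous function $\tau\mapsto\eta(\E d+1/\delta)=\E(1+d)^2\norm{u}^2$. It is at most $\E\norm{Y}^2/\tau^2$, so it tends to $0$ as $\tau\to\infty$. It tends to $\infty$ as $\tau\to0$. Otherwise $\eta$ would stay below some $\eta_0$. Then $\tau(1+d)^2>n$ on the event $\norm{Y}^2>4n^2\eta_0$, which has positive probability, and this contradicts $\delta\E d^2=1$ for small $\tau$. So the function takes the value $\lambda^2$.

Finally, $\nu=Y/\norm{Y}$. Given $(Y,\theta)$, the vector $Z^\top\nu$ is Gaussian with mean $\sqrt\chi\,\theta\norm{Y}/c_0^2$ and covariance $I-\chi\theta\theta^\top/c_0^2$. Substituting in \eqref{eq:Q} gives the stated matrix. \qed

\subsubsection{Proof of Proposition~\ref{prop:mean}}
If $\gamma_2\ge\sqrt k$, comparison with $W=0$ gives the claim. If $\gamma_2<\sqrt k$, fix $\varepsilon>0$ and choose $s_0$ so that $L(y_t;s_0y_t)\le\inf_xL(y_t;x)+\varepsilon$ for all $t$. This is possible in both models. The competitor $w_t=s_0B_t^+y_t$ has fits $s_0y_t$ and $\av\norm{w_t}^2=O_P(1/k)$, so its penalty is $o_P(1)$. Hence $\frac{\gamma_1}2\av\norm{\widehat w_t}^2\le\varepsilon+o_P(1)$, and $\varepsilon$ is arbitrary. \qed

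\subsubsection{Proof of Lemma~\ref{lem:sep}}
We have $2\cN(w)=\inf_{\Omega\succ0}(\tr\Omega+\E w^\top\Omega^{-1}w)$ and $\E\norm{w-\E w}^2=\min_\mu\E\norm{w-\mu}^2$. For fixed $(\Omega,\mu)$, both the objective and the constraint \eqref{eq:budget} are linear in the joint law of $(\zeta,G,\Delta,w)$. These laws form a convex set, and $\Delta=0$, $w=0$ is strictly feasible. So Lagrange duality holds with the term $\frac12\tr\Theta(\E\Delta^\top\Delta-I/\delta)$, where $\Theta\succeq0$.

Replacing $\Theta$ by $\Theta+\varepsilon I$ lowers the dual function by at most $\varepsilon m/(2\delta)$. We may therefore take $\Theta=V^{-1}/n$ with $V\succ0$. The integrand is then continuous and quadratically coercive in $(\Delta,w)$, so it can be minimized pointwise by a square--integrable measurable selection. The least value of $\frac12a^\top V^{-1}a$ subject to $a^\top c=e$ is $e^2/(2c^\top Vc)$. Minimizing over each row of $\Delta$ thus produces the Moreau envelopes in \eqref{eq:sep}. \qed

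\subsubsection{Proof of Corollary~\ref{cor:peak}}
Apply Lemma~\ref{lem:mem} with $w=0$, $d=\delta^{-1/2}$ and $z=Y/(1+d)$. This gives $\Psi\le\lambda\norm{Y}_{L^2}/(1+d)$, where $\norm{Y}_{L^2}^2=n\E c_0^2$. By Theorem~\ref{th:sym}(a),
\[
(\av\norm{\widehat w_t}^2)^{1/2}\le\cN(\widehat W)\le\Psi/\lambda+o_P(1).
\]
The claim follows from $\mathcal E_{\rm test}=\av\norm{\xi_t-\widehat\beta_t}^2$ and the triangle inequality. \qed

\end{document}
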